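# Exactly Truthful Two Stage Mechanisms for Selling Random Power from Finitely Many Sealed Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful two stage auctions for renewable power assume a known distribution of generation. Substituting a finite list of scenarios destroys their truthfulness. We show that it can be restored exactly, at the statistically optimal rate. Risk neutral participants own $N$ unit blocks with bounded private values and costs. The operator holds $m$ scenarios, which participants do not see before bidding and which they regard as exchangeable with the real outcome. The operator may withhold power in real time and may pay a subsidy. We treat the indivisible auction of Dahlin and Jain, and divisible blocks on any convex network with free disposal or a bounded imbalance price. Our mechanisms are exactly incentive compatible in expectation under every exchangeable belief, are ex post individually rational, and lose $O(N/\sqrt m)$ in expected welfare. The constant does not depend on the size of the network or the number of renewable sources. No rule, truthful or not, has a better worst case rate. We also prove that ex post incentive compatibility forces a worst case loss linear in $N$, and that in one market a ban on withholding increases the required number of scenarios exponentially.

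## I. INTRODUCTION

Wind and solar energy is traded a day before anyone knows how much of it there will be. A market for it must therefore make two decisions: which commitments to enter into day ahead, and which of them to honor in real time. Stochastic market designs make both decisions by maximizing expected welfare. Prices supporting such designs have been studied extensively for price taking participants [2], [3], [4].

Strategic participants have been handled with variants of the VCG mechanism. In [5], wind producers are induced to reveal their output distributions. A general two stage framework is developed in [6] and applied to electricity in [7]. Our starting point is the work of Dahlin and Jain [1], in which load serving entities (LSEs) privately know both their value for a unit and their cost of being promised a unit that does not arrive. Given a commonly known distribution of supply, their mechanism is efficient, and is incentive compatible and individually rational in expectation. They doubt that these properties can hold ex post, and they name transmission constraints and two sided exchanges as the next problems.

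These exact incentive guarantees rest on exact expectations. In practice an operator has a finite ensemble of scenarios, and the real outcome is typically not among them [8]. Running the mechanism of [1] on such an ensemble makes lying profitable, however large the ensemble is (Example 1). The closest general remedy is that of Dughmi, Hartline, Kleinberg and Niazadeh [9], who obtain exact incentive compatibility from samples by means of Bernoulli factories. Their method needs independent samples, and the number it draws is random, unbounded, and grows with the size of the problem.

In this paper we ask how much welfare must be given up for exact truthfulness when only $m$ scenarios are available. We assume that the scenarios are sealed until bidding closes, and that each participant regards them as exchangeable with the real outcome. Exchangeability is a standard notion of consistency for ensemble forecasts [10]. Participants may otherwise disagree about the weather, and the operator need not know their beliefs.

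For $N$ blocks with bounded linear valuations, the worst case answer is $\Theta(N/\sqrt m)$, the same order as without incentives. This holds for the auction of [1]. It also holds for divisible blocks on convex networks with free disposal or a bounded imbalance price, where participants may own many blocks and may buy or sell. Thus $O(1/\varepsilon^2)$ scenarios give a loss of $\varepsilon$ per block in a market of any size. For an arbitrary nonconvex market with $K$ possible commitments we obtain a loss of $O(N\sqrt{\log K/m})$. Our mechanisms sometimes withhold available power, and they are not budget balanced. We prove that neither the sealing nor the withholding can be dropped in general.

The idea is to run VCG in a fictitious market in which the scenarios are the truth, and then to deliver the allocation of that market *exactly in expectation* in the real one. This is possible because, in real time, the operator knows all $m+1$ outcomes. It can compute what it would have done had any other one been real, and adjust the dispatch so that the average over these possibilities is correct.

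Several ingredients are borrowed. Treating the real outcome as one more sample comes from conformal prediction [11]. Lemma 2 is a version of the stability bound for bagging of Soloff, Barber and Willett [12], applied to McCarthy's balanced half samples [13]. The nonconvex case uses the exponential mechanism in its VCG form [14]. Insuring participants through the payment rule is a known device [15], and dimension free rates without incentives are known for convex problems [16]. To our knowledge, the exact delivery constructions and the lower bound by polynomial degree are new.

## II. PRELIMINARIES

### A. The Setting

There are $N$ unit blocks, partitioned among risk neutral participants. Participant $k$ owns the set $B_k$. In stage 1 the operator chooses a *commitment* $x\in\mathcal X\subseteq[0,1]^N$, where $0\in\mathcal X$. In stage 2 it observes the state $W\in\Omega$ and chooses a *dispatch* $y$ with $0\le y\le x$. The state may describe any number of correlated sources and line ratings. We take $\Omega$ countable, only to avoid questions of measurability.

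Block $i$ has private type $\sigma_i=(\gamma_i,c_i)\in[-1,1]\times[0,1]$ and yields its owner the utility $\gamma_iy_i-c_ix_i$. An LSE with value $v_i$ and shortfall cost $c_i$ has $\gamma_i=v_i+c_i$, as in [1]. A conventional generator has standby cost $c_i$ and fuel cost $-\gamma_i$.

The operator bears a publicly known cost $h(y,w)\in[0,\infty]$, which is lower semicontinuous in $y$ and satisfies $h(0,w)=0$. An infinite cost means that $y$ is infeasible. Social welfare is
$$SW=\gamma\cdot y-c\cdot x-h(y,W).$$
If $W$ has law $p$, the best expected welfare is
$$\mathrm{OPT}(\sigma,p)=\sup_{x\in\mathcal X}\ \mathbb E_p[G(x,W;\sigma)]-c\cdot x,\qquad G(x,w;\sigma)=\max_{0\le y\le x}\ \gamma\cdot y-h(y,w).$$
Note that $0\le G\le\|x\|_1$. Since $\gamma_iy_i-c_ix_i\le 1-c_i$, we also have
$$\mathrm{OPT}+\sum_ic_i\le N.\tag{1}$$

We consider three kinds of market.

*Case 1: the unit auction.* Here $\mathcal X=\{0,1\}^N$ and $W$ is a nonnegative integer. We set $h(y,w)=0$ if $y\in\{0,1\}^N$ and $\sum_iy_i\le w$, and $h=\infty$ otherwise. This is the market of [1], except that available units may be withheld.

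*Case 2: convex markets.* Here $\mathcal X=[0,1]^N$, each $h(\cdot,w)$ is convex, and for some $L\ge0$,
$$h(y',w)\le h(y,w)+L\|y-y'\|_1\quad\text{whenever }0\le y'\le y.\tag{2}$$
Any closed convex network constraints with free disposal satisfy (2) with $L=0$. Another example, which allows sellers, is
$$h(y,w)=L\min_{f\in\mathcal F(w)}\|Ay-f\|_1.\tag{3}$$
In (3), $\mathcal F(w)\ni0$ is the closed convex set of feasible net withdrawals at $M$ buses, for instance under DC power flow. Each column of $A$ is plus or minus a coordinate vector, and $L$ is the price at which the operator covers imbalances.

*Case 3: finite markets.* Here $\mathcal X$ is any set of $K\ge2$ commitments and $h$ is arbitrary. We write $R=\max_{x\in\mathcal X}\|x\|_1\le N$.

### B. Mechanism Design

Participants first submit bids $\hat\sigma$ from the type space. The operator then opens $m\ge1$ scenarios $S_1,\dots,S_m\in\Omega$, chooses $x$, and collects day ahead payments $t^d_k$. After observing $W$ it chooses a feasible $y$ and makes real time payments $t^r_k$. It may randomize, and payments have finite mean for each realization of the scenarios and $W$. The payoff of participant $k$ is
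$$\pi_k=\sum_{i\in B_k}(\gamma_iy_i-c_ix_i)-t^d_k+t^r_k.$$

A *belief* is an exchangeable law for $(W,S_1,\dots,S_m)$. Independent draws from any $p$ are an example, as are mixtures of such laws. A participant's belief is understood as conditional on its own information and on the other bids.

A mechanism is *incentive compatible (IC)* if, for every belief, every $k$ and every $\hat\sigma_{-k}$, the truthful bid maximizes $\mathbb E[\pi_k]$. It is *ex post individually rational (IR)* if a truthful participant has $\pi_k\ge0$ in every realization. Its *loss* is the supremum, over types and beliefs, of $\mathrm{OPT}(\sigma,p)-\mathbb E[SW]$ under truthful bidding, where $p$ is the law of $W$.

## III. THE OPERATOR'S PROBLEM

The obvious use of the scenarios fails.

*Example 1:* A single LSE has $v=c=1/2$. The state and the $m\ge3$ scenarios are independent, and each equals $1$ with probability $3/4$ and $0$ otherwise. Run the mechanism of [1] on the empirical distribution. There are no payments, so being selected is worth $1/4$ to the LSE. If it is truthful, it is rejected whenever fewer than half of the scenarios equal $1$. If it reports $\hat c=0$, it is selected whenever any scenario equals $1$. Lying is strictly better. $\blacksquare$

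We reformulate the problem as follows. Let $n=m+1$. The operator draws a *slot* $\tau$ uniformly from $\{1,\dots,n\}$, reserves it for $W$, and places the scenarios in order in the other slots. Call the resulting list $T=(T_1,\dots,T_n)$. Under any belief, the law of $T$ given $\tau$ does not depend on $\tau$. Hence
$$\tau\text{ is uniform given }T,\quad\text{and each }T_j\text{ has law }p.\tag{4}$$
In stage 1 the operator knows every entry except $T_\tau$. In stage 2 it knows all of $T$.

A *virtual auction* consists of a random index $J$, independent of $T$ and of the bids, and a set $Z_J$ of triples $z=(a,q,g)\in\mathbb R^N_+\times\mathbb R^N_+\times\mathbb R_+$. The components stand for commitment, dispatch and operator cost. The set $Z_J$ may depend on $T$ but not on the bids, and it contains a triple with $a=q=0$. Put
$$F(z;\sigma)=\gamma\cdot q-c\cdot a-g.$$
Let $z^J=(a^J,q^J,g^J)$ maximize $F(\cdot\,;\hat\sigma)$ over $Z_J$, and let $V_J$ be the maximum. Let $V_J^{-k}$ be the maximum subject to $a_i=q_i=0$ for all $i\in B_k$. In our constructions these maxima are attained. Ties are broken by a fixed rule that uses only the data of the program being solved.

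A mechanism *delivers* the virtual auction with slack $\eta\in[0,1]$ if, for all bids and all $T$,
$$\mathbb E[x\mid T]=(1-\eta)\,\mathbb E_J[a^J]+\eta\mathbf 1,\qquad \mathbb E[y\mid T]=(1-\eta)\,\mathbb E_J[q^J].\tag{5}$$
The operator's problem is to deliver a nearly efficient virtual auction. The difficulty is that $x$ cannot depend on $T_\tau$, while (5) must hold with equality for every block.

## IV. SCENARIO VCG MECHANISMS FOR SELLING RANDOM POWER

The payments have the same form in all three cases. In stage 2 the operator draws a fresh copy $J'$ of $J$ and computes the rebate
$$r_k=(1-\eta)\big(V_{J'}-V_{J'}^{-k}\big)+\eta\sum_{i\in B_k}(1-\hat c_i).$$
The two payments are
$$t^d_k=\sum_{i\in B_k}(\hat\gamma_i-\hat c_i)x_i,\qquad t^r_k=\sum_{i\in B_k}\hat\gamma_i(x_i-y_i)+r_k.\tag{6}$$
An LSE thus pays its reported value day ahead. In real time it is compensated for any shortfall and receives the rebate. It remains to specify the virtual auction and the allocation.

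### Case 1: The unit auction

Let $d=\lfloor\sqrt n\rfloor$ and $\eta=1/(d+1)$. Let $J$ be a uniformly random subset of the slots. Order the slots by decreasing $T_j$, breaking ties by index. Let $J^\circ$ be $J$ with its first $d$ members removed, and empty if $|J|\le d$.

A *plan* consists of $x\in\{0,1\}^N$ and, for each $j\in J^\circ$, a dispatch $y_j\le x$ that is feasible in state $T_j$. The set $Z_J$ consists of the triples
$$a=\frac{2(n-|J|)}{n}\,x,\qquad q=\frac2n\sum_{j\in J^\circ}y_j,\qquad g=0.$$
Let $(x^J,(y^J_j))$ be the optimal plan. It depends on $T$ only through the entries in $J$.

Given $T$ and $J$, scan the slots in the above order. Each slot outside $J$ joins a queue. Each slot in $J^\circ$ is *paired* with the head of the queue, which then leaves the queue. If the queue is empty, the slot is *stranded*. Let $\beta_j$ be the probability, over $J$, that slot $j$ is stranded. The operator uses one of two branches.

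- With probability $1-\eta$, it draws $J$ conditioned on $\tau\notin J$ and commits to $x^J$. In stage 2 it dispatches $y^J_j$ if $\tau$ is paired with some $j\in J^\circ$, and nothing otherwise.
- With probability $\eta$, it commits to every block. In stage 2, with probability $2(1-\eta)\beta_\tau/\eta$, it draws $J$ conditioned on $\tau$ being stranded and dispatches $y^J_\tau$. Otherwise it dispatches nothing.

In the first branch the real state stands in for a scenario with no more supply. The second branch makes up for the scenarios that have no stand-in.

### Case 2: Convex markets

Discard at most half of the scenarios so that the number of slots is a power of two, $n=2^r$, with $n-1\ge m/2$. Fix a rational $\eta\le1$ with
$$\frac1{\sqrt{n-1}}\le\eta\le\frac{3}{2\sqrt m}.$$
Identify the slots with $\mathbb F_2^r$. Let $J$ be uniform over the $2(n-1)$ affine hyperplanes $\{j:\langle\nu,j\rangle=b\}$, where $\nu\ne0$ and $b\in\mathbb F_2$. Each hyperplane contains half of the slots, and each slot lies in half of the hyperplanes.

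A plan consists of $x\in[0,1]^N$ and, for each $j\in J$, a dispatch $0\le y_j\le x$ that is feasible in state $T_j$. The set $Z_J$ consists of those triples
$$a=x,\qquad q=\frac2n\sum_{j\in J}y_j-\eta x,\qquad g=\frac2n\sum_{j\in J}h(y_j,T_j)$$
for which $q\ge0$. Let $(x^J,(y^J_j))$ be the optimal plan. For each slot $j$ define
$$X_j=(1-\eta)\,\mathbb E_J[x^J\mid j\notin J]+\eta\mathbf 1,\qquad \bar y_j=\mathbb E_J[y^J_j\mid j\in J],\qquad u_j=\min\{(1-\eta)\bar y_j,\ X_j\},$$
where the minimum is taken coordinatewise. For each block $i$ define
$$\kappa_i=\frac{(1-\eta)\,\mathbb E_J[q^J_i]}{\frac1n\sum_ju_{j,i}},\qquad Y_{j,i}=\kappa_i\,u_{j,i},\tag{7}$$
with $0/0=0$.

In stage 1 the operator commits to $X_\tau$, which involves only plans that do not use $T_\tau$. In stage 2 it solves the remaining programs and dispatches $Y_\tau$. The factor $\kappa_i$ trims the average dispatch of block $i$ to exactly the amount required by (5).

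### Case 3: Finite markets

Let $\eta=0$, $\epsilon=\sqrt{\ln K/(2m)}$, $\alpha=e^{-2\epsilon}$ and $\lambda=R/(\epsilon m)$. Here $J$ is a single uniformly random slot. A plan consists of a distribution $P$ on $\mathcal X$ and, for each $x\in\mathcal X$ and $j\ne J$, a dispatch $y(x,j)\le x$ that is feasible in state $T_j$. With $H$ denoting entropy, $Z_J$ consists of the triples
$$a=\mathbb E_P[x],\qquad q=\frac\alpha m\sum_{j\ne J}\mathbb E_P[y(x,j)],\qquad g=\frac\alpha m\sum_{j\ne J}\mathbb E_P[h(y(x,j),T_j)]+\lambda(\ln K-H(P)).$$
An optimal plan uses a fixed dispatch $y^*(x,T_j)$ attaining $G(x,T_j;\hat\sigma)$, together with the Gibbs distribution
$$P_J(x)\propto\exp\Big(\frac1\lambda\Big[\frac\alpha m\sum_{j\ne J}G(x,T_j;\hat\sigma)-\hat c\cdot x\Big]\Big).\tag{8}$$

In stage 1 the operator draws $x$ from $P_\tau$. In stage 2 it draws a uniform slot $\ell\ne\tau$. It dispatches $y^*(x,W)$ with probability $\alpha P_\ell(x)/P_\tau(x)$, and nothing otherwise.

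We refer to these three mechanisms, with payments (6), as `SCENARIO-VCG`.

**Theorem 1.** *For every $N$ and $m\ge1$, `SCENARIO-VCG` always dispatches feasibly, is IC, and is ex post IR. In addition:*

1. *In the unit auction its loss is at most $3N/\sqrt m$, and it runs in time polynomial in $N$, $m$ and the input length.*
2. *In a convex market its loss is at most $3(1+L)N/\sqrt m$. It solves at most $2m+N$ convex programs. These are linear programs of polynomial size if each $h(\cdot,w)$ is given by one.*
3. *In a finite market its loss is at most $3R\sqrt{\ln K/m}$.*

*In Case 1, and in Case 2 when $h$ takes only the values $0$ and $\infty$, the operator's expected deficit is at most $3N/(2\sqrt m)$.*

**Corollary 1.** *Let the blocks be indivisible, and let the operator's cost be (3) on a network of $M$ buses. There is an IC and ex post IR mechanism with loss at most $3(1+L)N/\sqrt m+\frac L2\sqrt{MN}$.*

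The next theorem shows that the rate is optimal and explains the two unusual features of the design. It uses only LSE types, $0\le c_i\le\gamma_i\le1$. The *divisible unit auction* is the unit auction without integrality constraints, which is a convex market with $L=0$.

**Theorem 2.**

*(a) In the unit auction, divisible or not, every rule using $m$ scenarios has loss at least $N/(24\sqrt m)$, even if it is told the types.*

*(b) Consider the unit auction, divisible or not, with $N$ single block LSEs, where $W$ and the scenarios are independent and uniform on $\{0,N\}$. Suppose truthful bidding is optimal conditional on each value of $W$ (ex post IC). Then there is a distribution of types under which expected welfare is at most $0$, while the mean of $\mathrm{OPT}$ is $N/16$. The same holds for any mechanism that remains IC when the scenarios are published before bidding.*

*(c) Let one LSE own all $N$ blocks. Let $\Omega=\{0,1\}$, let $\mathcal X=\{0,e_1,\dots,e_N\}$ with $e_i$ the coordinate vectors, and let $h$ be as in the unit auction. An IC mechanism that never withholds, meaning $y=Wx$, and has loss less than $1/6$ must use $m\ge\sqrt{N/6}-1$ scenarios.*

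Part (b) confirms the doubt expressed in [1] about ex post IC, whereas Theorem 1 shows that ex post IR is attainable. In the market of part (c) we have $R=1$ and $K=N+1$, so with withholding $O(\log N)$ scenarios suffice.

## V. PROOFS OF THEOREMS 1 AND 2

Subsection A states three lemmas, which are proved in the appendices. Subsections B and C use them to prove the theorems.

### A. Three Lemmas

**Lemma 1.** *A mechanism that satisfies (5) and uses the payments (6) is IC and ex post IR. If each $Z_J$ is closed under setting $a_i=q_i=0$ for any block $i$, the expected deficit is at most $\eta N$.*

**Lemma 2.** *Let $J$ be a uniform affine hyperplane of $\mathbb F_2^r$, let $n=2^r$, and let $f(J)\in[0,1]$. Put $D_j=\mathbb E[f\mid j\in J]-\mathbb E[f\mid j\notin J]$. Then*
$$\frac1n\sum_jD_j^2\le\frac{4\,\mathbb E[f]}{n-1}.$$

**Lemma 3.** *In Case 1, $\beta_j\le\eta/2$ for every slot $j$. In polynomial time one can compute $\beta_j$ and, if it is positive, sample $J$ conditioned on $j$ being stranded.*

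### B. Proof of Theorem 1

By Lemma 1, in each case it suffices to check that the mechanism is well defined and feasible, to verify (5), and to bound the loss and the computation. We condition on $T$ and use (4). When bounding the loss we take the bids to be truthful.

*Case 1:* By Lemma 3, $2(1-\eta)\beta_\tau/\eta\le1$, so the second branch is well defined. Its dispatch is feasible because every block is committed. In the first branch, if $\tau$ is paired with $j$ then $\tau$ precedes $j$, so $W\ge T_j$. Hence $y^J_j\le x^J$ is feasible.

Fix a set $I$ of slots and let $\rho=(1-\eta)\frac2n\Pr[J=I]$.

- For each $\ell\notin I$, the probability that the first branch is used with $\tau=\ell$ and $J=I$ is $\rho$.
- For each $j$ stranded under $I$, the probability that the second branch is used with $\tau=j$ and draws $J=I$ is
$$\eta\cdot\frac1n\cdot\frac{2(1-\eta)\beta_j}{\eta}\cdot\frac{\Pr[J=I]}{\beta_j}=\rho.$$

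Each $j\in I^\circ$ is either stranded or paired with exactly one $\ell\notin I$, and no $\ell$ is paired twice. So $I$ contributes $\rho\sum_{j\in I^\circ}y^I_j$ to $\mathbb E[y\mid T]$. Through the first branch it contributes $\rho(n-|I|)x^I$ to $\mathbb E[x\mid T]$. The second branch contributes $\eta\mathbf 1$ to $\mathbb E[x\mid T]$ in total. Summing over $I$ gives (5).

It follows that $\mathbb E[SW]=(1-\eta)\mathbb E[V_J]-\eta\sum_ic_i$. Fix any $x^*\in\mathcal X$ and use it, with optimal dispatches, as a plan. Since $G\le N$,
$$V_J\ge\frac2n\sum_{j\in J}G(x^*,T_j;\sigma)-\frac{2dN}{n}-\frac{2(n-|J|)}{n}\,c\cdot x^*.$$
Each slot belongs to $J$ with probability $1/2$, so $\mathbb E[V_J]\ge\mathrm{OPT}-2dN/n$. By (1), the loss is at most $\eta N+2dN/n\le3N/\sqrt n$.

To compute an optimal plan, match blocks to ranks $s\in\{1,\dots,N\}$ with weights
$$\frac2n\Big(\hat\gamma_i\,\big|\{j\in J^\circ:T_j\ge s\}\big|-\hat c_i\,(n-|J|)\Big).$$
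A matching gives a plan of equal value, which commits the matched blocks and serves those of rank at most $T_j$. Conversely, some optimal plan commits only blocks with $\hat\gamma_i>0$ and serves them in decreasing order of $\hat\gamma_i$, and such a plan is a matching. So each program is a maximum weight matching problem.

*Case 2:* Write $\bar x=\mathbb E_J[x^J]$. Each $J$ contains $n/2$ slots and each slot lies in $J$ with probability $1/2$. Therefore
$$\frac1n\sum_jX_j=(1-\eta)\bar x+\eta\mathbf 1,\qquad\frac1n\sum_j\bar y_j=\mathbb E_J[q^J]+\eta\bar x.\tag{9}$$

The main step is to show that $\kappa_i\in[0,1]$. Fix $i$ and apply Lemma 2 to $f(J)=x^J_i$. We have $\bar y_{j,i}\le\mathbb E_J[x^J_i\mid j\in J]$, and $(t-\eta)_+\le t^2/(4\eta)$ for every real $t$. Thus
$$(1-\eta)\bar y_{j,i}-u_{j,i}\le\big((1-\eta)D_j-\eta\big)_+\le\frac{(1-\eta)^2D_j^2}{4\eta}.$$
By Lemma 2 and $1/(n-1)\le\eta^2$, the average of the right side over $j$ is at most $(1-\eta)\eta\bar x_i$. Combining this with (9) gives
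$$\frac1n\sum_ju_{j,i}\ge(1-\eta)\,\mathbb E_J[q^J_i]\ge0.$$
Hence $\kappa_i\in[0,1]$, and $0\le Y_j\le u_j\le X_j\le\mathbf 1$. Equations (7) and (9) now give (5).

Next we bound the operator's cost. Since $Y_j\le(1-\eta)\bar y_j$, condition (2), convexity and $h(0,w)=0$ give
$$h(Y_j,T_j)\le(1-\eta)\,\mathbb E_J[h(y^J_j,T_j)\mid j\in J]+L\,\|(1-\eta)\bar y_j-Y_j\|_1.$$
The right side is finite, so the dispatch is feasible. The vectors $(1-\eta)\bar y_j-Y_j$ are nonnegative, and by (5) and (9) their average is $(1-\eta)\eta\bar x$. Averaging over $j$ yields $\mathbb E[h(y,W)\mid T]\le(1-\eta)\mathbb E_J[g^J]+L\eta N$. Consequently
$$\mathbb E[SW]\ge(1-\eta)\,\mathbb E[V_J]-\eta\sum_ic_i-L\eta N.\tag{10}$$

To bound $V_J$, fix any $x^*\in\mathcal X$ and let $y^*_j$ attain $G(x^*,T_j;\sigma)$. Call block $i$ *thin* if $\frac2n\sum_{j\in J}y^*_{j,i}<\eta x^*_i$. Setting the thin coordinates of $x^*$ and of every $y^*_j$ to zero gives a plan with $q\ge0$. Compare its value with
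$$\frac2n\sum_{j\in J}G(x^*,T_j;\sigma)-c\cdot x^*.$$
A block that is not thin lowers this quantity by $\eta\gamma_ix^*_i\le\eta$. Removing a thin block loses at most $\eta$ in utility and, by (2), adds at most $L\eta$ to the cost. Taking expectations,
$$\mathbb E[V_J]\ge\mathrm{OPT}-(1+L)\eta N.$$
By (10) and (1), the loss is at most $2(1+L)\eta N\le3(1+L)N/\sqrt m$. The mechanism solves one program for each of the $2(n-1)\le2m$ hyperplanes, and one more for each participant's rebate.

*Case 3:* For any two slots $j$ and $\ell$, the exponents in (8) differ by at most $R/(\lambda m)=\epsilon$ at every $x$. The normalizing constants therefore differ by a factor of at most $e^\epsilon$, and $\alpha P_\ell(x)\le P_j(x)$. So the dispatch probability is at most one.

Clearly $\mathbb E[x\mid T]=\mathbb E_J[a^J]$. For $j\ne\ell$, the probability that $\tau=j$, that $x$ and $\ell$ are drawn, and that dispatch takes place is
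$$\frac1n\,P_j(x)\cdot\frac1m\cdot\frac{\alpha P_\ell(x)}{P_j(x)}=\frac1n\cdot\frac\alpha m\,P_\ell(x).$$
Summing gives $\mathbb E[y\mid T]=\mathbb E_J[q^J]$, so (5) holds. Since $H(P)\le\ln K$, the same sum gives $\mathbb E[h(y,W)\mid T]\le\mathbb E_J[g^J]$. Hence $\mathbb E[SW]\ge\mathbb E[V_J]$. Taking $P$ to be the point mass at an optimal commitment shows that the loss is at most
$$(1-\alpha)R+\lambda\ln K\le2\epsilon R+\frac{R\ln K}{\epsilon m}=2\sqrt2\,R\sqrt{\frac{\ln K}{m}}.$$

Finally, in Case 1, and in Case 2 with $h\in\{0,\infty\}$, deleting a block from a plan leaves an admissible plan with $g=0$. In both cases $\eta\le3/(2\sqrt m)$, so Lemma 1 gives the bound on the deficit. $\blacksquare$

*Proof of Corollary 1:* Run the mechanism of Case 2, and draw independent uniform $U_i\in[0,1)$ in stage 1. Commit block $i$ if $U_i<X_{\tau,i}$, and dispatch it if $U_i<Y_{\tau,i}$. Only committed blocks are dispatched, and (5) is unchanged. So Lemma 1 applies, with (6) evaluated at the rounded quantities.

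At a bus with $N_b$ blocks, the rounding error has mean zero and variance at most $N_b/4$. The expected cost (3) therefore rises by at most $\frac L2\sum_b\sqrt{N_b}\le\frac L2\sqrt{MN}$. The divisible optimum is at least the indivisible one, and the bound follows. $\blacksquare$

### C. Proof of Theorem 2

*Part (a):* Give every block the type $(1,1/2)$, and let $\delta=1/(6\sqrt m)$. Under $p_\pm$, let $W$ and the scenarios be independent, equal to $N$ with probability $1/2\pm\delta$ and to $0$ otherwise. Let $\phi=\|x\|_1/N$, which is independent of $W$.

Under $p_+$ we have $\mathrm{OPT}=\delta N$ and $\mathbb E[SW]\le\delta N\,\mathbb E_+[\phi]$. Under $p_-$ we have $\mathrm{OPT}=0$ and $\mathbb E[SW]\le-\delta N\,\mathbb E_-[\phi]$. The two losses thus sum to at least $\delta N(1-\Delta)$, where $\Delta$ is the total variation distance between the two laws of the scenarios. The relative entropy per scenario is $2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2$. Pinsker's inequality gives $\Delta\le\sqrt{8m\delta^2}<1/2$. One of the two losses is therefore at least $\delta N/4$.

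*Part (b):* Let each LSE independently have type $\sigma^A=(1,3/8)$ or $\sigma^B=(1/4,1/4)$, with equal probability. Fix one LSE and the bids of the others. Let $x_A$ and $x_B$ be its expected commitments under the two bids. They do not depend on $W$.

When $W=0$ nothing is dispatched, so the LSE's utility is $-cx$. Adding the two incentive constraints at $W=0$ cancels the payments and gives $(\frac38-\frac14)(x_B-x_A)\ge0$.

Averaged over $W$, type $\sigma^A$ contributes at most $x_A/8$ to welfare, and type $\sigma^B$ contributes at most $-x_B/8$. The mean contribution of each LSE is thus at most zero. The optimum commits exactly the LSEs of type $\sigma^A$, and its mean is $N/16$.

Now suppose the mechanism is IC with published scenarios. Fix any list of scenarios in $\{0,N\}^m$. It has positive probability under independent sampling with $\Pr[W=N]=s$, for each $s\in(0,1)$. Letting $s\to0$ gives the incentive constraints at $W=0$ conditional on that list. The same argument then applies.

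*Part (c):* Let $W$ and the scenarios be independent, each equal to $1$ with probability $s\in(0,1)$. Let $\mathcal D=\{\sigma:0<c_i<\gamma_i<1\text{ for all }i\}$. For a bid $\sigma'$, let $X(\sigma',s)$ be the expected commitment and $t(\sigma',s)$ the expected net payment. These are polynomials in $s$, of degrees at most $m$ and $m+1$ respectively.

Because $y=Wx$, type $\sigma$ obtains $(s\gamma-c)\cdot X(\sigma',s)-t(\sigma',s)$ by bidding $\sigma'$. Define
$$\Phi_s(\mu)=\sup_{\sigma'\in\mathcal D}\ \mu\cdot X(\sigma',s)-t(\sigma',s).$$
By IC, the truthful payoff of $\sigma\in\mathcal D$ equals $\Phi_s(s\gamma-c)$. The slopes $X$ are bounded, so $\Phi_s$ is finite, convex and continuous on $\mathbb R^N$.

For fixed $\sigma$, the truthful payoff is a polynomial in $s$ of degree at most $m+1$. Choose distinct $s_1,\dots,s_{m+2}\in(0,1)\setminus\{1/2\}$. Lagrange interpolation gives constants $\theta_l$, independent of $\sigma$, such that
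$$\Phi_{1/2}(\gamma/2-c)=\sum_{l=1}^{m+2}\theta_l\,\Phi_{s_l}(s_l\gamma-c)\quad\text{on }\mathcal D.\tag{11}$$
For any blocks $i_1,\dots,i_{m+2}$, apply to (11), in the sense of distributions, the operator
$$\prod_{l=1}^{m+2}\Big(\frac{\partial}{\partial\gamma_{i_l}}+s_l\frac{\partial}{\partial c_{i_l}}\Big).$$
The $l$th factor annihilates the $l$th term on the right. On the left it acts as $(\frac12-s_l)\,\partial/\partial\mu_{i_l}$. The linear map $\sigma\mapsto\mu=\gamma/2-c$ takes $\mathcal D$ onto the open cube $(-\frac12,\frac12)^N$. So all derivatives of $\Phi_{1/2}$ of order $m+2$ vanish on that cube, and $\Phi_{1/2}$ is there a polynomial of total degree at most $m+1$.

By IC, $X(\sigma,1/2)$ is a subgradient of $\Phi_{1/2}$ at $\mu$, and so it equals the gradient. Expected welfare at $s=1/2$ is therefore
$$\Psi(\mu)=\mu\cdot\nabla\Phi_{1/2}(\mu),$$
a polynomial of degree at most $m+1$. The optimum is $\max\{0,\mu_1,\dots,\mu_N\}$. If the loss is $\varepsilon<1/6$, the polynomial $\Psi$ is within $\varepsilon$ of this maximum on the open cube, and by continuity on its closure.

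Hence $b\mapsto2\Psi(b/2)$ is within $2\varepsilon<1/3$ of the OR function at every $b\in\{0,1\}^N$. Nisan and Szegedy [17] proved that any real polynomial with this property has degree at least $\sqrt{N/6}$. $\blacksquare$

## VI. CONCLUSIONS

Random power can be sold with exact incentives without knowing its distribution. A fixed number of sealed, exchangeable scenarios is enough, provided the operator may withhold power and pay a subsidy. In the unit auction, and in convex markets with bounded $L$, the worst case loss is within a constant factor of what sampling alone costs.

Several limits remain. The welfare guarantee is additive, and its constants are informative only for fairly large ensembles. A participant whose private forecast makes the real outcome distinguishable from the scenarios is not covered. We bound the deficit only under hard constraints with free disposal, and the mechanism for general finite markets need not run in polynomial time. We do not know whether the optimal rate can be attained in the unit auction without withholding.

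## APPENDIX I: PROOF OF LEMMA 1

Substituting (6) into the payoff gives
$$\pi_k=\sum_{i\in B_k}\big[(\gamma_i-\hat\gamma_i)y_i-(c_i-\hat c_i)x_i\big]+r_k.$$
A truthful participant therefore receives $r_k$. This is nonnegative because $V_{J'}\ge V_{J'}^{-k}$ and $\hat c_i\le1$, which proves ex post IR.

For an arbitrary bid, (5) and $V_J=F(z^J;\hat\sigma)$ give
$$\mathbb E[\pi_k\mid T]=(1-\eta)\,\mathbb E_J\Big[F\big(z^J;(\sigma_k,\hat\sigma_{-k})\big)-V_J^{-k}\Big]+\eta\sum_{i\in B_k}(1-c_i),$$
where $\sigma_k$ lists the true types of the blocks in $B_k$. The bid of participant $k$ enters the right side only through $z^J\in Z_J$. When that bid is truthful, $z^J$ maximizes $F(\cdot\,;(\sigma_k,\hat\sigma_{-k}))$ over $Z_J$. So truthful bidding is optimal given each $T$, and hence under every belief.

Similarly,
$$\mathbb E[t^d_k-t^r_k\mid T]=(1-\eta)\,\mathbb E_J\Big[V_J^{-k}-V_J+\sum_{i\in B_k}(\hat\gamma_iq^J_i-\hat c_ia^J_i)\Big]-\eta|B_k|.$$
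Under the closure assumption, setting the coordinates of $z^J$ in $B_k$ to zero gives a triple admissible for $V_J^{-k}$. The bracket is then nonnegative, and summing over $k$ completes the proof. $\blacksquare$

## APPENDIX II: PROOF OF LEMMA 2

Let $\chi_j=1$ if $j\in J$ and $\chi_j=-1$ otherwise, so that $D_j=2\,\mathbb E[f\chi_j]$. For $j\ne\ell$ we have $\chi_j\chi_\ell=(-1)^{\langle\nu,j+\ell\rangle}$, whose mean over $\nu\ne0$ is $-1/(n-1)$. Thus
$$\mathbb E\Big[\Big(\sum_jD_j\chi_j\Big)^2\Big]=\frac{n}{n-1}\sum_jD_j^2-\frac1{n-1}\Big(\sum_jD_j\Big)^2\le\frac n{n-1}\sum_jD_j^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_jD_j^2=2\,\mathbb E\Big[f\sum_jD_j\chi_j\Big]\le2\sqrt{\mathbb E[f^2]}\,\sqrt{\frac n{n-1}\sum_jD_j^2}.$$
Rearranging and using $f^2\le f$ gives the claim. $\blacksquare$

## APPENDIX III: PROOF OF LEMMA 3

Renumber the slots in scanning order. Among the first $t$ slots, let $a_t$ be the number in $J$, let $b_t=t-a_t$, and let $N_t$ be the number stranded. Then $\xi_t=a_t-b_t$ is a simple symmetric random walk.

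Put $E_t=(a_t-d)_+-b_t$. After $t$ steps the queue has length $N_t-E_t\ge0$. The increment $E_t-E_{t-1}$ equals $1$ if $t\in J^\circ$ and is at most $0$ otherwise. So slot $t$ is stranded exactly when $E_t>N_{t-1}$, and $N_t=\max\{N_{t-1},E_t\}$. By induction,
$$N_t=\max_{s\le t}\,(E_s)_+=\max_{s\le t}\,(\xi_s-d)_+.$$
Hence slot $t$ is stranded exactly when the walk reaches some level $\ell\ge d+1$ for the first time at step $t$.

By the ballot theorem [18], the first visit to a level $\ell>0$ occurs at step $t$ with probability $\frac\ell t\Pr[\xi_t=\ell]$. Using symmetry and $\mathbb E[\xi_t^2]=t$,
$$\beta_t=\sum_{\ell\ge d+1}\frac\ell t\Pr[\xi_t=\ell]\le\frac{\mathbb E\big[\xi_t^2\,\mathbf 1_{\{\xi_t>0\}}\big]}{t(d+1)}=\frac1{2(d+1)}=\frac\eta2.$$

The walks that strand slot $t$ can be counted by dynamic programming over the $O(n^3)$ triples of time, position and running maximum. These counts give $\beta_t$, and they allow such a walk to be sampled exactly, one step at a time, using coins of rational bias. $\blacksquare$
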